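\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newcommand{\tp}{^{\mathsf T}}
\newcommand{\E}{\mathcal E}
\newcommand{\Ni}{\mathcal N_i}

\begin{document}

\title{Connectivity-Preserving Coordination with Bounded Actuation Within a Network-Independent Factor of Centralized Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper compares one-hop feedback with centralized control, state by state, in the connectivity-preserving coordination of Euler-Lagrange systems with force and speed limits. The systems are fully actuated, share a clock, sense without delay, and can overcome gravity and Coriolis forces at top speed. If any controller can keep all links from positions $x^0$ and velocities $\rho v^0$, where $\rho>4\sqrt{\chi}$, then a closed-form one-hop law keeps all links and coordinates the network from $(x^0,v^0)$. Here $\chi$ is a ratio of acceleration bounds of single agents, equal to one for point masses. The factor does not depend on the number $N$ of agents, the graph, the dimension or the initial link lengths. Under a stronger force margin, the law needs only bounds on the dynamics and, with a short enough differentiation lag, only position measurements. For identical point masses on a line, the paper removes the factor. It determines exactly when the links can be kept, and gives a memoryless one-hop rule that keeps them in every such case. In contrast, conditions that bound the kinetic energy, or that test relative velocities link by link, lose a factor of at least order $\sqrt N$ on a chain.
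\end{abstract}

\section{Introduction}

Distributed coordination of a multi-agent system relies on links that exist only between nearby agents. The controller must therefore protect the links that it uses~\cite{ZEP}. Gradients of unbounded~\cite{JE} or bounded~\cite{AMA} link potentials do so for first-order agents, and energy arguments extend the approach to double integrators~\cite{SWC}.

When the agents have inertia and bounded actuators, some initial states defeat every controller. Yang, Constantinescu and Shi~\cite{YCS} have exhibited this obstruction through a braking inequality for two agents. For Euler-Lagrange networks, they have derived sufficient conditions that limit the total initial energy, and have left for future work the case with both uncertain dynamics and no velocity sensors. Their companion paper~\cite{YCS2} treats bounded actuation for networks that start from rest.

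For double integrators, Savla, Notarstefano and Bullo~\cite{SNB} have guaranteed connectivity through a graph that tests the relative state of each pair of agents. Barrier functions~\cite{WAE,OCSC} and distributed predictive control~\cite{GSZC} maintain connectivity when their optimization problems are feasible. Invariant subsets of position constraints have been constructed for Euler-Lagrange systems with bounded inputs in~\cite{CD,AAC}. To the author's knowledge, no earlier result shows that a one-hop law covers a network-independent fraction of \emph{all} the initial velocities from which the links can be kept.

This paper proves such a result, under the assumptions of Section~\ref{sec:problem}. Specifically, the paper:
\begin{enumerate}
\item[1)] extends the two-agent inequality of~\cite{YCS} to a necessary condition for arbitrary networks, and designs a one-hop law that succeeds when this condition holds with a factor larger than $4\sqrt\chi$ to spare in velocity (Theorem~\ref{th:main});
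\item[2)] retains this guarantee with unknown dynamics and only position measurements, given a stronger force margin and a short enough lag (Theorem~\ref{th:output});
\item[3)] solves the problem exactly, on every connected graph, for identical point masses on a line (Theorem~\ref{th:line}).
\end{enumerate}
Section~\ref{sec:examples} shows that no energy condition and no link-wise condition can have a network-independent factor.

Several ingredients are known. The link potential is of the type used in~\cite{JE,YCS2}. Constraints on a point $x+hv$ are standard in barrier design~\cite{AAC}. Normalized feedback with a boundary layer comes from robust control~\cite{CL}, normalized gradient flows have been applied to consensus in~\cite{Cortes}, and time-varying barriers come from funnel control~\cite{IRS}. Braking by time to contact goes back to Lee~\cite{Lee}. The passage from separate forecasts to one motion was suggested by the trace method of interpolation theory~\cite{BL} and, on a line, by Ilmanen's insertion lemma~\cite{Bernard}. Neither result is used in the proofs. The new step in the general law is to let the horizon $h$ grow with the elapsed time while restricting how fast each agent leaves its own initial velocity.

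\section{Problem Statement}\label{sec:problem}

Consider $N\ge2$ agents with task space dynamics
\begin{equation}\label{eq:dyn}
\dot x_i=v_i,\qquad M_i(x_i)\dot v_i+C_i(x_i,v_i)v_i+g_i(x_i)=f_i,
\end{equation}
where $x_i,v_i,f_i\in\mathbb R^n$. Norms are Euclidean, $x_{ij}=x_i-x_j$ and likewise for other variables, $(s)_+=\max\{s,0\}$, and $(x^0,v^0)$ is the state of the network at $t=0$. The coefficients in~\eqref{eq:dyn} are locally Lipschitz and have the following properties everywhere:
\begin{enumerate}[label=P.\arabic*]
\item $M_i$ is symmetric and $0\prec\lambda_{i1}I\preceq M_i\preceq\lambda_{i2}I$.
\item $\|C_iv_i\|\le c_i\|v_i\|^2$ and $\|g_i\|\le\gamma_i$.
\end{enumerate}
A \emph{point mass} has $M_i=\lambda_{i1}I=\lambda_{i2}I$ and $c_i=\gamma_i=0$. The network obeys three assumptions:
\begin{enumerate}[label=A.\arabic*]
\item\label{A1} Agent $i$ has a force limit $\bar f_i$ and a speed limit $\bar v_i>0$, with $d_i:=\gamma_i+c_i\bar v_i^2<\bar f_i$.
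\item\label{A2} The links to be kept form a fixed connected undirected graph with edge set $\E$ and neighbour sets $\Ni$. The link $\{i,j\}$ is in range if $\|x_{ij}\|<r$. The agents share a clock and sense their neighbours without delay.
\item\label{A3} $\|x^0_{ij}\|\le r-\epsilon$ on every link, for some $\epsilon\in(0,r)$.
\end{enumerate}
Sums over $\E$ count each link once. The benchmark for distributed control is the following notion.
\begin{enumerate}[label=D.1]
\item A state is \emph{viable} if, starting from it, some measurable inputs keep $\|f_i\|\le\bar f_i$, $\|v_i\|\le\bar v_i$ and all links in range for all $t\ge0$.
\end{enumerate}
These inputs may depend on the full state and on exact models of all agents.

\begin{problem}\label{pb}
Find control laws, each using only signals of its own agent and the relative states of that agent's neighbours, that: 1) respect the force and speed limits; 2) keep all links in range; 3) bring all agents asymptotically to rest at one point.
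\end{problem}

Two accelerations describe the capability of agent $i$. Within its limits, every motion satisfies
\begin{equation}\label{eq:abar}
\|\dot v_i\|\le\bar a_i:=(\bar f_i+d_i)/\lambda_{i1}.
\end{equation}
Conversely, a command $\sigma_i$ with $\|\sigma_i\|\le1$ can be converted into a force in two ways. If the model is known, let
\begin{equation}\label{eq:known}
f_i=a_iM_i\sigma_i+C_iv_i+g_i,\qquad a_i=\frac{\bar f_i-d_i}{\lambda_{i2}}.
\end{equation}
If only the bounds are known, and $\bar f_i>d_i\sqrt{\lambda_{i2}/\lambda_{i1}}$, let
\begin{equation}\label{eq:free}
f_i=\bar f_i\sigma_i,\qquad a_i=\frac{\bar f_i}{\lambda_{i2}}-\frac{d_i}{\sqrt{\lambda_{i1}\lambda_{i2}}}.
\end{equation}
In both cases $0<a_i\le\bar a_i$ and, while $\|v_i\|\le\bar v_i$, the force limit holds and
\begin{equation}\label{eq:push}
\|\sigma_i\|=1\ \Longrightarrow\ \sigma_i\tp\dot v_i\ge a_i .
\end{equation}
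This is immediate for~\eqref{eq:known}. For~\eqref{eq:free}, put $q^2=\sigma_i\tp M_i^{-1}\sigma_i\ge1/\lambda_{i2}$. The Cauchy-Schwarz inequality for $M_i^{-1}$ then gives $\sigma_i\tp\dot v_i\ge q(\bar f_iq-d_i/\sqrt{\lambda_{i1}})\ge a_i$. Define
\begin{equation*}
\chi=\max_i\,\bar a_i/a_i\ \ge1 .
\end{equation*}
For point masses $\chi=1$, however unequal their masses and force limits are.

For two unit masses that separate on a line, the braking inequality of~\cite{YCS} reads
\begin{equation}\label{eq:two}
(v^0_{12})_+^2<2(r-x^0_{12})(\bar f_1+\bar f_2).
\end{equation}
In a network, imposing~\eqref{eq:two} on each link is not enough, because an agent that brakes for one link may stretch another.

\section{Main Result}

Let $\alpha$ and $\nu$ be vectors of $N$ positive numbers. The analysis rests on a static test.
\begin{enumerate}[label=D.2]
\item The state $(x^0,v^0)$ satisfies the \emph{coasting condition} $\mathcal C(\alpha,\nu)$ if, for each $\tau>0$, there is a configuration $y$ with $\|y_{ij}\|\le r$ on all links and
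\begin{equation}\label{eq:coast}
\|y_i-x_i^0-\tau v_i^0\|\le\tfrac12\alpha_i\tau^2,\quad \|y_i-x_i^0\|\le\nu_i\tau
\end{equation}
for all $i$.
\end{enumerate}
For each $\tau$ this is a convex feasibility problem. The configurations for different $\tau$ need not be related.

\begin{lemma}\label{lem:nec}
If $(x^0,\rho v^0)$ is viable and $\rho>0$, then $(x^0,v^0)$ satisfies $\mathcal C(\bar a/\rho^2,\bar v/\rho)$.
\end{lemma}
\begin{proof}
Let $X(t)$ be a motion that proves viability, and take $y=X(\tau/\rho)$. Taylor's formula with~\eqref{eq:abar} gives the first inequality in~\eqref{eq:coast}. The speed limit gives the second.
\end{proof}

\noindent\textbf{Remark.} The test generalizes~\eqref{eq:two}. Omit the second inequality in~\eqref{eq:coast}, and attach vectors $p_{ij}=-p_{ji}$ to the links. Put
\begin{gather*}
W=\sum_\E p_{ij}\tp v^0_{ij},\qquad S=\sum_\E\big(r\|p_{ij}\|-p_{ij}\tp x^0_{ij}\big),\\
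U=\sum_i\alpha_i\Big\|\sum_{j\in\Ni}p_{ij}\Big\| .
\end{gather*}
By separation of compact convex sets, $y$ exists if and only if $\tau W-\tau^2U/2\le S$ for all $p$. This holds for all $\tau$ if and only if $(W)_+^2\le2SU$ for all $p$. Thus every combination of links has its own braking inequality, with separation speed $W$, slack $S$ and available deceleration $U$.

\subsection{State Feedback Control}\label{sec:state}

Choose common constants
\begin{equation*}
0<t_0\le\frac{\epsilon}{\max_i\bar v_i},\qquad T>\max\Big\{t_0,\ \max_i\frac{2\bar v_i}{a_i}\Big\},\qquad\delta_0>0 .
\end{equation*}
Let $t_1=T-t_0$, $h(t)=\min\{t+t_0,T\}$ and $\delta(t)=\delta_0e^{-t/T}$. Let $\iota(t)=1$ for $t<t_1$ and $\iota(t)=0$ afterwards. Define
\begin{equation*}
z_i=x_i+hv_i,\qquad w_i=\frac{7(v_i-v_i^0)}{a_ih}.
\end{equation*}
On the open unit ball, let $\psi(p)=\|p\|^2/(1-\|p\|^2)$, with gradient $\nabla\psi(p)=2p/(1-\|p\|^2)^2$. Set $\psi=\infty$ elsewhere. The controller applies~\eqref{eq:known} or~\eqref{eq:free} with
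\begin{equation}\label{eq:law}
\begin{aligned}
\sigma_i&=-\frac{G_i}{\max\{\|G_i\|,\delta(t)\}},\\
G_i&=\frac hr\sum_{j\in\Ni}\nabla\psi\Big(\frac{z_{ij}}r\Big)+\frac1{\bar v_i}\nabla\psi\Big(\frac{v_i}{\bar v_i}\Big)+\frac{7\iota}{a_ih}\nabla\psi(w_i).
\end{aligned}
\end{equation}
For $t\ge t_1$ the last term is omitted. The only stored variable is the agent's own initial velocity.

The vector $G_i$ is the gradient with respect to $v_i$ of
\begin{equation*}
V=\underbrace{\sum_\E\psi\Big(\frac{z_{ij}}r\Big)}_{V_z}+\underbrace{\sum_i\psi\Big(\frac{v_i}{\bar v_i}\Big)}_{V_v}+\,\iota\sum_i\psi(w_i).
\end{equation*}
Where $V$ is finite, the closed loop is locally Lipschitz in the state and piecewise continuous in time. Since $\psi$ is convex,
\begin{equation}\label{eq:convex}
\nabla\psi(p)\tp(p^*-p)\le\psi(p^*)-\psi(p).
\end{equation}

For use in Section~\ref{sec:output}, the analysis allows the first line of~\eqref{eq:law} to be evaluated at $\hat G_i=G_i+e_i$, with bounded errors $e_i(t)$. Under state feedback $e_i=0$. Put
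\begin{equation*}
D(t)=2\sum_i\bar a_i\big(\delta(t)+\|e_i(t)\|\big).
\end{equation*}
Let $\dot V_u$ be the value that $\dot V$ would take at the current time and state if each $\dot v_i$ were replaced by $u_i$.

\begin{lemma}\label{lem:compare}
While $V$ is finite, $\dot V\le\dot V_u+D$ for every $u$ with $\|u_i\|\le a_i$ for all $i$.
\end{lemma}
\begin{proof}
The difference $\dot V-\dot V_u$ equals $\sum_iG_i\tp(\dot v_i-u_i)$, and $\|\dot v_i-u_i\|\le2\bar a_i$. If $\|\hat G_i\|\ge\delta$, then~\eqref{eq:push} gives $\hat G_i\tp\dot v_i\le-a_i\|\hat G_i\|\le\hat G_i\tp u_i$. Otherwise $\hat G_i\tp(\dot v_i-u_i)\le2\bar a_i\delta$. Replacing $\hat G_i$ by $G_i$ adds at most $2\bar a_i\|e_i\|$.
\end{proof}

The lemma is applied at each instant separately, so $u$ may use global information and needs no regularity in time. Assume from now on that
\begin{equation}\label{eq:suff}
\mathcal C\big(\mu^2a/16,\ \bar v/4\big)\ \text{ holds for some }\mu\in(0,1).
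\end{equation}

\emph{Step 1: the initial state.} Dividing~\eqref{eq:coast} by $\tau$ and letting $\tau\to0$ gives $\|v_i^0\|\le\bar v_i/4$. Hence $\|z_{ij}(0)\|\le r-\epsilon/2$. Also $w_i(0)=0$, so $V(0)$ is finite.

For $\tau>0$, let $y$ be a configuration that~\eqref{eq:suff} supplies for the horizon $\tau/\mu$, and set $Y(\tau)=(1-\mu)x^0+\mu y$. Then
\begin{equation}\label{eq:Y}
\begin{aligned}
\|Y_{ij}(\tau)\|&\le r-(1-\mu)\epsilon\quad\text{on all links},\\
\|Y_i(\tau)-x_i^0-\tau v_i^0\|&\le\mu a_i\tau^2/32,\\
\|Y_i(\tau)-x_i^0\|&\le\bar v_i\tau/4 .
\end{aligned}
\end{equation}

\emph{Step 2: the growing horizon.} Let $t<t_1$, so that $\dot h=1$, and suppose that $V$ is finite on $[0,t]$. Take $\tau=t+3h\le4h$ and $Y=Y(\tau)$. Define the deviations from coasting
\begin{equation*}
\xi_i=x_i-x_i^0-tv_i^0,\qquad \eta_i=Y_i-x_i^0-\tau v_i^0 .
\end{equation*}
Since $\|w_i\|<1$ on $[0,t]$, integration and~\eqref{eq:Y} give
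\begin{equation*}
\|v_i-v_i^0\|\le\frac{a_ih}7,\quad\|\xi_i\|\le\frac{a_ih^2}{14},\quad\|\eta_i\|\le\frac{\mu a_ih^2}2 .
\end{equation*}
Select the comparison acceleration
\begin{equation*}
u_i=\frac{Y_i-x_i-3hv_i}{h^2}=\frac{\eta_i-\xi_i}{h^2}-\frac{3(v_i-v_i^0)}h .
\end{equation*}
It is allowed in Lemma~\ref{lem:compare}, because $\|u_i\|\le(\frac12+\frac1{14}+\frac37)a_i=a_i$. With $\dot v_i$ replaced by $u_i$, the variables in $V$ have the derivatives
\begin{align*}
\dot z_i&=2v_i+hu_i=\frac1h(Y_i-z_i),\\
\dot v_i&=\frac3h(v_i^*-v_i),\qquad v_i^*=\frac{Y_i-x_i}{3h},\\
\dot w_i&=\frac{7u_i}{a_ih}-\frac{w_i}h=\frac4h(w_i^*-w_i),\qquad w_i^*=\frac{7(\eta_i-\xi_i)}{4a_ih^2}.
\end{align*}
All three targets lie uniformly inside the domain of $V$. For $Y_{ij}$ this is the first line of~\eqref{eq:Y}. For the others,
\begin{equation*}
\|v_i^*\|\le\frac{\bar v_i\tau/4+\bar v_it}{3h}\le\frac{2\bar v_i}3,\qquad\|w_i^*\|\le\frac{7\mu+1}8<1 .
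\end{equation*}
Apply~\eqref{eq:convex} to each term of $V$. Since $\psi\ge0$, Lemma~\ref{lem:compare} yields
\begin{equation}\label{eq:V1}
\dot V\le\frac{B-V}h+D,
\end{equation}
where, with $\psi$ written as a function of the norm,
\begin{equation*}
B=|\E|\,\psi\Big(1-\frac{(1-\mu)\epsilon}r\Big)+3N\psi\Big(\frac23\Big)+4N\psi\Big(\frac{7\mu+1}8\Big).
\end{equation*}

\emph{Step 3: the fixed horizon.} At $t_1$ the function $V$ loses a nonnegative term. Afterwards $h=T$ and $V=V_z+V_v$. Let $\underline v=\min_i\bar v_i$ and
\begin{equation*}
\kappa=\min\Big\{\frac1T,\ \frac{\underline v}{2Nr},\ \frac{3T\underline v^2}{8N^2r^2}\Big\}.
\end{equation*}
Now take $v_i^*=\kappa(z_1-z_i)$ and $u_i=(v_i^*-v_i)/T$. Summing along a path from $1$ to $i$, and using $\psi(p)\ge\|p\|^2$, gives
\begin{equation*}
\|z_1-z_i\|\le Nr,\qquad\|z_1-z_i\|^2\le Nr^2V_z .
\end{equation*}
Hence $\|v_i^*\|\le\bar v_i/2$ and $\|u_i\|\le3\bar v_i/(2T)\le a_i$. This acceleration produces $\dot z_{ij}=-\kappa z_{ij}$. Since $\psi(p)\le\frac43\|p\|^2$ for $\|p\|\le\frac12$, inequality~\eqref{eq:convex} and Lemma~\ref{lem:compare} give
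\begin{equation}\label{eq:V2}
\begin{aligned}
\dot V&\le-\kappa V_z-\frac{V_v}T+\frac{4N^2r^2\kappa^2}{3T\underline v^2}V_z+D\\
&\le-\frac\kappa2V+D .
\end{aligned}
\end{equation}
This step does not use~\eqref{eq:suff}. It applies from any state at which $V_z+V_v$ is finite.

\emph{Step 4: links and coordination.} Let $\bar D$ be an upper bound of $D$. By~\eqref{eq:V1} and~\eqref{eq:V2},
\begin{equation}\label{eq:Vbar}
V(t)\le\bar V:=\max\big\{V(0),\ B+T\bar D,\ 2\bar D/\kappa\big\}.
\end{equation}
The arguments of $\psi$ therefore stay in a closed ball of radius less than one. So the solution exists for all time, the speed and force limits hold, and $\|z_{ij}\|\le r'$ for some $r'<r$. The identity $h\dot x_{ij}=z_{ij}-x_{ij}$ shows that $\|x_{ij}\|$ decreases whenever it exceeds $r'$. Thus
\begin{equation*}
\|x_{ij}(t)\|\le\max\{r-\epsilon,r'\}<r\qquad\text{for all }t\ge0 .
\end{equation*}
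If $D$ decays exponentially, as it does when $e_i=0$, then so does $V$ by~\eqref{eq:V2}. The same is then true of $v_i$, $z_{ij}$ and $x_{ij}$. The velocities are integrable and the graph is connected, so all positions converge to one point.

Finally, suppose that $(x^0,\rho v^0)$ is viable with $\rho>4\sqrt\chi$, and put $\mu=4\sqrt\chi/\rho$. Then $\bar a_i/\rho^2\le\mu^2a_i/16$ and $\bar v_i/\rho\le\bar v_i/4$, so Lemma~\ref{lem:nec} gives~\eqref{eq:suff}. This completes the proof of the main theorem.

\begin{theorem}\label{th:main}
Let the network~\eqref{eq:dyn} satisfy \ref{A1}--\ref{A3}. Let each agent use~\eqref{eq:known}, or~\eqref{eq:free} with its force margin.
\begin{enumerate}
\item[(i)] No controller solves Problem~\ref{pb} unless $\mathcal C(\bar a,\bar v)$ holds.
\item[(ii)] The law~\eqref{eq:law} solves Problem~\ref{pb}, with exponential convergence, if~\eqref{eq:suff} holds.
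\item[(iii)] In particular, it does so from $(x^0,v^0)$ whenever $(x^0,\rho v^0)$ is viable for some $\rho>4\sqrt\chi$. For point masses, $\rho>4$ suffices.
\end{enumerate}
\end{theorem}

\noindent\textbf{Remark.} The law uses neither $N$, nor the graph beyond $\Ni$, nor $\mu$ or $\rho$. No agent solves the test~\eqref{eq:coast}, which appears only in the proof. The size of the network affects the bound $\bar V$ and the rate $\kappa$, but not the factor $4\sqrt\chi$. The term $\psi(w_i)$ keeps each agent close to its coasting motion, which is what makes the configurations $Y(\tau)$ useful at later times. The decay of $\delta$ serves only for exact convergence. With constant $\delta$, the links are still kept and $\limsup V=O(\delta)$.

\subsection{Output Feedback Control}\label{sec:output}

Let the agents know only bounds on their dynamics, and measure only their own and their neighbours' positions. They use~\eqref{eq:free}, which involves no velocity. Fix a lag $\ell_0\in(0,t_1)$ and let $\ell(t)=\ell_0e^{-t/T}$. For $t<\ell_0$, set $\hat G_i=0$, that is, $f_i=0$. For $t\ge\ell_0$, compute $\hat G_i$ from~\eqref{eq:law} with the velocities and initial velocities replaced by
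\begin{equation}\label{eq:est}
\hat v_i(t)=\frac{x_i(t)-x_i(t-\ell(t))}{\ell(t)},\quad\hat v_i^0=\frac{x_i(\ell_0)-x_i^0}{\ell_0}.
\end{equation}
The lag is positive, so the closed loop is solved uniquely by the method of steps. While the speed limits hold, \eqref{eq:abar} gives
\begin{equation}\label{eq:err}
\|\hat v_i-v_i\|\le\bar a_i\ell(t),\qquad\|\hat v_i^0-v_i^0\|\le\bar a_i\ell_0 .
\end{equation}

Assume~\eqref{eq:suff}. Put $\bar e=1+\max_i\|G_i(0)\|$, and let $\bar V$ be the bound~\eqref{eq:Vbar} for $\bar D=2\sum_i\bar a_i(\delta_0+\bar e)$. Neither number depends on $\ell_0$. On $[0,\ell_0)$ the error is $e_i=-G_i$. By continuity, $V$ is finite and $\|e_i\|\le\bar e$ there if $\ell_0$ is small.

Where $V\le\bar V+1$, the arguments of $\psi$ lie in a fixed closed ball of radius less than one. They are affine in $(v,v^0)$, with coefficients bounded uniformly in time because $t_0\le h\le T$. By~\eqref{eq:err}, there is thus a constant $L$ such that, for all small $\ell_0$ and as long as $V\le\bar V+1$, the estimate $\hat G_i$ is defined and
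\begin{equation*}
\|e_i(t)\|\le\begin{cases}L\ell_0,&\ell_0\le t<t_1,\\ L\ell(t),&t\ge t_1 .\end{cases}
\end{equation*}
The second line holds because $v^0$ is not used after $t_1$. Take $\ell_0\le\bar e/L$ as well. Then~\eqref{eq:Vbar} holds as long as $V\le\bar V+1$, so $V$ never reaches $\bar V+1$. Since $D$ decays exponentially, Step 4 applies and gives the following result.

\begin{theorem}\label{th:output}
Let \ref{A1}--\ref{A3} hold, with $\bar f_i>d_i\sqrt{\lambda_{i2}/\lambda_{i1}}$ for all $i$, and define $a_i$ by~\eqref{eq:free}. Suppose that~\eqref{eq:suff} holds, as it does if $(x^0,\rho v^0)$ is viable for some $\rho>4\sqrt\chi$. Then, for all sufficiently small $\ell_0>0$, the position-only law given by~\eqref{eq:free}, \eqref{eq:law} and~\eqref{eq:est} solves Problem~\ref{pb}.
\end{theorem}

\noindent\textbf{Remark.} Under these assumptions, the theorem covers the combination of uncertain dynamics and missing velocities raised in~\cite{YCS}, with no further loss in the factor. Unlike the factor, the admissible lag depends on the network and on the initial state. The position measurements are assumed exact.

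\subsection{Exact Control on a Line}\label{sec:line}

Let $n=1$, and let the agents be identical point masses with $|\dot v_i|\le a$ and speed limit $\bar v>\max_i|v_i^0|$. Let $m_{ij}$ be the number of links on a shortest path from $i$ to $j$. If the links are kept, then for $i\ne j$ and all $t\ge0$,
\begin{equation*}
m_{ij}r>x_{ij}(t)\ge x^0_{ij}+tv^0_{ij}-at^2 .
\end{equation*}
The choice $t=(v_{ij}^0)_+/(2a)$ shows that viability requires
\begin{equation}\label{eq:exact}
(v^0_{ij})_+^2<4a\,(m_{ij}r-x^0_{ij})\qquad\text{for all }i\ne j .
\end{equation}
This is~\eqref{eq:two} for every pair of agents, adjacent or not.

To prove the converse, let each agent accelerate fully toward the neighbour that it would lose first if all agents coasted:
\begin{equation}\label{eq:rule}
\begin{gathered}
\dot v_i\in a\operatorname{Sgn}(P_i-Q_i),\\
P_i=\max_{k\in\Ni}\frac{(v_{ki})_+}{r-x_{ki}},\qquad Q_i=\max_{k\in\Ni}\frac{(v_{ik})_+}{r-x_{ik}},
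\end{gathered}
\end{equation}
where $\operatorname{Sgn}(0)=[-1,1]$. While the links are in range, the right side is bounded and upper semicontinuous, with nonempty compact convex values. Absolutely continuous solutions therefore exist, and can be continued until a link reaches length $r$~\cite{Filippov}. What follows holds for every solution.

For $\tau>0$, define
\begin{equation*}
\phi_{kl}=x_{kl}+\tau v_{kl}-m_{kl}r,\qquad H(t,\tau)=\max_{k,l}\phi_{kl}.
\end{equation*}
The maximum includes $k=l$, so $H\ge0$.

\begin{lemma}\label{lem:H}
While the links are in range, \eqref{eq:rule} gives
\begin{equation}\label{eq:H}
H(t,\tau)=\big(H(0,t+\tau)-at(t+2\tau)\big)_+ .
\end{equation}
\end{lemma}
\begin{proof}
Suppose that $H(t,\tau)>0$. Among the maximizing pairs, choose $(i,j)$ with the largest $v_{ij}$. Note that $i\ne j$. For $k\in\Ni$, the triangle inequality for $m$ gives $\phi_{kj}\ge\phi_{ki}+\phi_{ij}$, so $\phi_{ki}\le0$. If $\phi_{ki}=0$, then $(k,j)$ is also maximizing and $v_{ki}=(r-x_{ki})/\tau>0$, contrary to the choice of $(i,j)$. Hence $\phi_{ki}<0$ for all $k\in\Ni$, which means $P_i<1/\tau$.

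Next let $k$ follow $i$ on a shortest path to $j$. Then $\phi_{ij}=\phi_{ik}+\phi_{kj}$, so $\phi_{ik}\ge0$ and $Q_i\ge1/\tau$. The rule therefore prescribes $\dot v_i=-a$. The mirror argument shows that it prescribes $\dot v_j=a$.

Now fix $\theta>0$, and put $\tau=\theta-t$ for $t<\theta$. Each $\phi_{kl}$ is then absolutely continuous, with derivative $(\theta-t)\dot v_{kl}$. At almost every time, the derivative of a finite maximum of such functions equals that of each maximizing member. Thus $H(t,\theta-t)$ has derivative $-2a(\theta-t)$ almost everywhere on the set where it is positive. Being nonnegative, it stays at zero once it gets there. Integration gives~\eqref{eq:H}.
\end{proof}

Assume~\eqref{eq:exact}. It remains true with $a$ replaced by some $A\in(0,a)$. Since $\theta s-A\theta^2\le(s)_+^2/(4A)$, it follows that $H(0,\theta)\le A\theta^2$ for all $\theta>0$. By~\ref{A3}, there is also $\tau_0>0$ with $H(0,\theta)=0$ for $\theta\le2\tau_0$. Put $\tau_*=\tau_0\sqrt{1-A/a}$.

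For $t\le\tau_0$, formula~\eqref{eq:H} gives $H(t,\tau_*)=0$. It does so for $t\ge\tau_0$ too, because
\begin{equation*}
A(t+\tau_*)^2-at(t+2\tau_*)=a\tau_*^2-(a-A)(t+\tau_*)^2\le0 .
\end{equation*}
Hence $x_{ij}+\tau_*\dot x_{ij}\le r$ on every link, in both orientations, and
\begin{equation*}
r-x_{ij}(t)\ge(r-x_{ij}^0)\,e^{-t/\tau_*}>0 .
\end{equation*}
So no link is ever lost.

Let $\Delta(t)=\max_iv_i-\min_iv_i$. Dividing~\eqref{eq:H} by $\tau$ and letting $\tau\to\infty$ gives $\Delta(t)=(\Delta(0)-2at)_+$. The velocities thus agree from the time $t_c=\Delta(0)/(2a)$ on, and no input can make them agree sooner. Until $t_c$, the largest velocity must fall and the smallest must rise at the full rate $a$. Hence $|v_i(t)|<\bar v-at$ on $[0,t_c]$.

To obtain coordination, let agent $i$ switch when it first observes $|v_i|=\bar v-at$. It then applies~\eqref{eq:law} with $h=T$ and $\iota=0$. No agent switches by $t_c$, and afterwards all velocities are equal. So all agents switch at the same instant, which lies in $(t_c,\bar v/a]$. At that instant $z_{ij}=x_{ij}$ and $|v_i|<\bar v$, so $V_z+V_v$ is finite. Steps 3 and 4 then finish the proof of the last theorem.

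\begin{theorem}\label{th:line}
Consider identical point masses on a line that satisfy \ref{A1}--\ref{A3} and have $|v_i^0|<\bar v$. The following are equivalent:
\begin{enumerate}
\item[(i)] $(x^0,v^0)$ is viable;
\item[(ii)] the inequalities~\eqref{eq:exact} hold;
\item[(iii)] every solution of~\eqref{eq:rule}, followed by the switch above, meets the requirements of Problem~\ref{pb}.
\end{enumerate}
When they hold, the rule~\eqref{eq:rule} alone keeps all links for all time and equalizes the velocities in minimum time.
\end{theorem}

\noindent\textbf{Remark.} The inequalities~\eqref{eq:exact} couple agents that are arbitrarily many hops apart. Yet the rule that enforces them has no memory, no clock and no tuning parameter. It is discontinuous and may produce sliding motion. If ranges, accelerations and speeds in $\mathbb R^n$ are all measured in the maximum norm, the theorem applies to each coordinate.

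\section{Examples}\label{sec:examples}

Theorem~\ref{th:line} makes it possible to measure the conservatism of other conditions without simulation. Consider a chain of $N$ identical point masses on a line, with $x_i^0=i(r-\epsilon)$ and $\bar v>N\sqrt{a\epsilon}$. Let $\mathcal W$ be the set of viable initial velocities. By~\eqref{eq:exact}:
\begin{itemize}
\item $\mathcal W$ contains every $v$ with $|v_i|<\sqrt{a\epsilon}$ for all $i$;
\item every $v\in\mathcal W$ has $v_i-v_j<2\sqrt{a\epsilon(i-j)}$ for $i>j$.
\end{itemize}
A valid sufficient condition accepts a set $\mathcal S\subseteq\mathcal W$. Say that it has factor $\rho\ge1$ if $\mathcal W/\rho\subseteq\mathcal S$. Theorem~\ref{th:main} provides every factor $\rho>4$, for all $N$.

\subsection{Energy Conditions}

At fixed initial positions and gains, the energy condition for output feedback in~\cite{YCS} has the form $\sum_ik_iv_i^2<1$, with $k_i>0$. Consider any valid condition of this form. The velocity with $v_{i+1}=-v_i=\sqrt{a\epsilon}$ and all other entries zero is not viable. Hence $a\epsilon(k_i+k_{i+1})\ge1$, and summing over disjoint pairs gives $a\epsilon\sum_ik_i\ge\lfloor N/2\rfloor$.

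On the other hand, $v_i=(-1)^is$ is viable for every $s\in(0,\sqrt{a\epsilon})$. Accepting $v/\rho$ requires $s^2\sum_ik_i<\rho^2$. Therefore
\begin{equation*}
\rho\ge\sqrt{\lfloor N/2\rfloor},
\end{equation*}
whatever the weights.

\subsection{Link-Wise Conditions}

Now let $\mathcal S$ consist of the velocities below the speed limit that satisfy $v_{i+1}-v_i\in I_i$ for all $i$, where the sets $I_i$ are arbitrary. Fix $s\in(0,2\sqrt{a\epsilon})$. The velocity equal to $-s/2$ up to agent $i$ and to $s/2$ beyond it is viable. Hence $s/\rho\in I_i$ for every $i$.

The condition then also accepts the ramp $v_i=(i-\frac{N+1}2)s/\rho$. For this ramp to be viable, its two ends must satisfy $(N-1)s/\rho<2\sqrt{a\epsilon(N-1)}$. Letting $s\to2\sqrt{a\epsilon}$ gives
\begin{equation*}
\rho\ge\sqrt{N-1}.
\end{equation*}
Thus even the best link-wise condition rejects states that the one-hop laws~\eqref{eq:law} and~\eqref{eq:rule} handle, once the chain is long enough.

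\section{Conclusions}

This paper has compared one-hop feedback with the best possible control of a network with bounded actuation. For Euler-Lagrange agents that satisfy \ref{A1}--\ref{A3}, a coasting condition is necessary for keeping the links, and it is sufficient for a closed-form one-hop law up to any velocity factor larger than $4\sqrt\chi$. Under a stronger force margin and with a short enough lag, the guarantee extends to unknown dynamics and position-only feedback. For identical point masses on a line, pairwise braking inequalities are necessary and sufficient, and one-hop feedback loses nothing. The constant $4$ is not claimed to be optimal, and no exact explicit condition has been obtained for unequal agents or for Euclidean ranges in higher dimensions. These questions remain open, as does the effect of sensing delays and noise on the factor.

\end{document}
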